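\documentclass[preprint,12pt]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\begin{frontmatter}

\title{Multilevel Sequential Monte Carlo at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of posterior expectations for inverse problems governed by partial differential equations (PDEs), when the observations are very accurate or exact. For each fixed noise level, multilevel samplers attain the cost rates of forward multilevel Monte Carlo (MLMC). The known bounds blow up as the noise vanishes, because the posteriors on different meshes cease to overlap. We construct a multilevel sequential sampler that does not need this overlap. Its particles take one Newton-type step on each mesh, carry weights that do not involve the likelihood, and are thinned according to an error indicator. Consider the elliptic inverse problem with a positive source, a uniform or lognormal prior built on a complete system, and any finite set of linearly independent observation functionals. We prove that the sampler computes expectations of Lipschitz functionals at the forward MLMC cost, uniformly in the noise and including zero noise. No mixing condition is assumed, and the required non-degeneracy of the forward map is proved. An example shows that, in the worst case over the noise level, the standard multilevel sequential Monte Carlo sampler gains nothing over a single-level method.
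\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\mu$ be a prior distribution for an unknown $u$, and let $\cG(u)\in\bbR^M$ be a vector of functionals of the solution of a PDE with input $u$. One observes
$$
y=\cG(u)+\sigma\xi\ ,
$$
where the noise $\xi$ is independent of $u$ and $\sigma\ge0$. The quantity to be computed is the posterior expectation
$$
\eta(g)=\bbE[g(u)\mid y]\ .
$$
The map $\cG$ is available only through approximations $\cG_l$ on meshes of width $h_l=2^{-l}$, with error of order $h_l^\alpha$ and cost of order $h_l^{-\zeta}$.

When there are no data, a single mesh gives root mean square error (RMSE) $\epsilon$ at cost $\epsilon^{-2-\zeta/\alpha}$. The MLMC method \cite{giles,heinrich} reduces this, up to a constant, to
\begin{equation}\label{eq:cost}
\cC(\epsilon)=\begin{cases}\epsilon^{-2}\ ,&\zeta<2\alpha\ ,\\ \epsilon^{-2}(\log\epsilon)^2\ ,&\zeta=2\alpha\ ,\\ \epsilon^{-\zeta/\alpha}\ ,&\zeta>2\alpha\ .\end{cases}
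\end{equation}
Beskos, Jasra, Law, Tempone and Zhou \cite{bjltz} asked whether this gain survives conditioning on data. They run a sequential Monte Carlo (SMC) sampler \cite{ddj} through the discretised posteriors $\eta_l$ and estimate $\eta_l(g)-\eta_{l-1}(g)$ by reweighting. For fixed Gaussian noise, under a mixing assumption and for $\zeta\le2\alpha$, their multilevel SMC (MLSMC) sampler attains \eqref{eq:cost}. Later work weakened the assumptions and treated Gaussian priors and multi-index hierarchies \cite{djl,dili,mismc}. There are parallel results for multilevel Markov chain Monte Carlo (MCMC) \cite{hss,dkst} and for ratio estimators \cite{sst}.

These results hold for fixed $\sigma$. They say little when the data are informative, which is when posterior sampling is most needed. The constants in \cite{bjltz} grow like $\exp(C/\sigma^2)$, and the difficulty is not only in the proofs. If there are more parameters than observations, $\eta_l$ is concentrated within distance $\sigma$ of the manifold $\{\cG_l=y\}$. Consecutive manifolds are about $h_l^\alpha$ apart. Reweighting therefore fails on every mesh with $h_l^\alpha\gg\sigma$, and at $\sigma=0$ the $\eta_l$ are in general mutually singular.

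Several methods address this. Latz, Papaioannou and Ullmann \cite{latz} alternate tempering and mesh refinement adaptively, without a telescoping sum. Beh, Del Moral and Jasra \cite{beh} and Madrigal-Cianci \cite{madrigal} learn transports between levels; the authors of \cite{beh} note that their constants also grow as the noise decreases. Saporiti, Nobile and Jasra \cite{saporiti} give a multilevel method for diffusions with exact \emph{linear} observations, conjecture its complexity, and leave nonlinear observations open. For a fixed discretisation, small noise can be handled by Laplace approximation if the posterior concentrates at a point \cite{ssw}, and by constrained MCMC if it concentrates on a manifold \cite{agt}. To our knowledge, no complexity bound that is uniform in the noise has been proved for a multilevel sampler in an underdetermined nonlinear PDE inverse problem.

We prove such a bound. For the elliptic problem with infinitely many uniform or lognormal parameters, Theorem \ref{thm:pde} gives an estimator with
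\begin{equation}\label{eq:headline}
\mathrm{RMSE}\le C\epsilon/Z\ ,\qquad \bbE[\mathrm{cost}]\le C\,\cC(\epsilon)\ ,
\end{equation}
where $Z$ is the probability density of the data at $y$. The constant $C$ depends neither on $y$, nor on $\sigma\ge0$, nor on the law of $\xi$. As $\sigma\to0$, $Z$ tends to a limit that is positive at attainable data. The theorem covers all three regimes of \eqref{eq:cost}, starts from prior samples, and assumes nothing about mixing or about the shape of the posterior. For the finite-dimensional model of \cite{bjltz}, Theorem \ref{thm:finite} gives the same rate near every attainable value outside a closed null set.

The method reverses the usual order of operations. Each particle first draws a value $z$ for the noise-free output $\cG(u)$, and this is the only use of the likelihood. The particle then moves towards $\{\cG=z\}$, taking one step on each successive mesh. In this way the exact posterior is a weighted image of a coarse posterior with inflated noise, and neither the coarse mesh nor the inflation depends on $\sigma$. Two obstacles remain. The edge of a uniform prior makes the weights discontinuous, which would halve the variance rate; we recover the cost \eqref{eq:cost} by resampling according to an error indicator. The move also needs $D\cG$ to have full rank, with moment bounds in the lognormal case; we derive this from an energy identity.

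Several ingredients have precedents. Solving an equation for each sample and correcting by a Jacobian underlies implicit sampling \cite{implicit} and randomize-then-optimize \cite{rto}. Root finding is used for MLMC density estimation for diffusions in \cite{bbt}, and for PDEs with a random source in \cite{gks}. Our move is the chord iteration of constrained MCMC (see \cite{agt}), arranged as in nested multigrid iteration. Noise inflation for coarse models is familiar from \cite{ks}. The thinning combines the coupled-sum estimator \cite{mcleish,rg} with selective refinement \cite{ehm,hst}.

The results concern rates. The number $M$ of functionals is fixed, the tuning uses an a priori bound on the conditioning of the model, and the constants are far from practical values. Overdetermined problems are not covered, and we report no numerical experiments.

Section \ref{sec:alg} describes the sampler. Section \ref{sec:main} states the assumptions and proves the general error and cost bounds. Section \ref{sec:ip} verifies the assumptions for the elliptic problem. Section \ref{sec:ex} shows that reweighting cannot achieve \eqref{eq:headline}, and that our additional regularity assumptions cannot simply be dropped. Two geometric lemmas are proved in the Appendix.

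\section{A Sequential Monte Carlo Method with Transport}\label{sec:alg}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the Euclidean operator norm of a linear or bilinear map. The parameter is split as $u=(w,v)$. The component $w$ has law $\nu$ on an arbitrary measurable space and is never moved. The component $v$ lies in $Q=[-1,1]^k$, where $k=k(w)$. Put $Q_\tau=(-1-\tau,1+\tau)^k$. A known function $\kappa=\kappa(w)\ge\max(k,2)$ measures the conditioning of the model. All functions are jointly measurable, their dependence on $w$ is suppressed, and $D$ denotes differentiation in $v$.

The prior is $\mu(dw,dv)=\nu(dw)\rho(v)\,dv$ with $\rho(v)=\prod_{i=1}^k\rho_i(v_i)$. The probability densities $\rho_i$ vanish outside $[-1,1]$ and may depend on $w$. There are two cases.
\begin{itemize}
\item \emph{Lipschitz case:} each $\rho_i$ is $\kappa$-Lipschitz on $\bbR$.
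\item \emph{Uniform case:} each $\rho_i$ equals $\frac12 1_{[-1,1]}$, and $k,\kappa$ are constant.
\end{itemize}
Gaussian priors will be reduced to the Lipschitz case in Section \ref{sec:verify}.

Let $\Omega\subseteq\bbR^M$ be open; in the main application $\Omega=\bbR^M$. Let $q_g$ be the Lebesgue density on $\Omega$ of the signed measure $S\mapsto\mu(g\,1_S(\cG))$. Lemma \ref{lem:id} shows that it exists and fixes its version. The data enter through a probability measure $\lambda$ on $\Omega$, and the target is
\begin{equation}\label{eq:target}
\eta(g)=\gamma(g)/Z\ ,\qquad\gamma(g)=\lambda(q_g)\ ,\qquad Z=\lambda(q_1)>0\ .
\end{equation}
If $\lambda$ has density proportional to $\ell$, this is the posterior for the likelihood $\ell(\cG(u))$. For additive noise with any law, take $\Omega=\bbR^M$ and let $\lambda$ be the law of $y-\sigma\xi$. By Fubini's theorem, $Z$ is then the density of the data at $y$, and $\eta(g)=\bbE[g\mid y]$. Exact observations correspond to a point mass at $y$.

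\subsection{Algorithm}

Let $c_0>0$ be a small constant depending only on $\alpha$, chosen in the Appendix. Define
$$
r=c_0\kappa^{-6}\ ,\qquad l_0=\min\{l\ge0:\kappa h_l^\alpha\le r\}\ ,\qquad F=\cG_{l_0}\ ,\qquad\delta_j=2^{-\alpha j}\ .
$$
None of these depends on $\lambda$. Stage $j$ of the sampler uses mesh $l_0+j$.

\emph{Initialisation.} Let $\bar\rho(v)=\prod_i\bar\rho_i(v_i)$, where $\bar\rho_i$ is a probability density on the interval $|t|<1+1/(2\kappa)$. On that interval it is proportional to $\rho_i+1/\kappa$ in the Lipschitz case, and constant in the uniform case. Fix a continuous probability density $\psi$ on $\bbR^M$ that is positive exactly on the open unit ball, and let $\psi_r(s)=r^{-M}\psi(s/r)$. Set
$$
\pi_0(dw,dv,dz)=\nu(dw)\,\bar\rho(v)dv\,\lambda(dz)\ ,\qquad G_0=\psi_r(F(v)-z)\ ,
$$
and let $Z_0=\pi_0(G_0)$ and $\eta_0=G_0\pi_0/Z_0$. Thus $\eta_0$ is a posterior for the coarse model $F$ with extra noise of size $r$. A particle is drawn from $\pi$ and given weight $G$, where $(\pi,G)$ is either $(\pi_0,G_0)$ or $(\eta_0,Z_0)$. In the second case $Z_0$ cancels from the final ratio and need not be known.

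\emph{Move and weight.} For a particle with $G>0$, let $A=DF(v)$ and $B=A^\top(AA^\top)^{-1}$. Starting from $t_0=0$, define
\begin{equation}\label{eq:move}
x_j=v+Bt_j\ ,\qquad t_{j+1}=t_j+z-\cG_{l_0+j}(x_j)\ .
\end{equation}
Let $R(t)$ be the Jacobian matrix of $v\mapsto B(v)t$ for fixed $t\in\bbR^M$. It involves only the coarse model. For an $M\times k$ matrix $H$, put
\begin{equation}\label{eq:J}
\cJ(t,H)=I+R(t)+B(HB)^{-1}\{A-H-HR(t)\}\ .
\end{equation}
With $g_l$ the approximation of $g$ on mesh $l$, set
$$
J_j=\det\cJ\big(t_j,D\cG_{l_0+j}(x_j)\big)\ ,\qquad W_j=J_j\,\frac{\rho(x_j)}{\bar\rho(v)}\ ,\qquad Y_j=W_j\,g_{l_0+j}(x_j)\ ,
$$
and $Y_{-1}=0$. The index $\infty$ denotes the same expressions with $t_\infty=\lim t_j$ and the exact $\cG$ and $g$.

\emph{Resampling.} In the uniform case, call a particle \emph{undecided} at stage $j$ if $\big||x_i|_\infty-1\big|\le\delta_i$ for all $i\le j$. In the Lipschitz case no particle is undecided. Let $e_j=1$ for an undecided particle and $e_j=\delta_j$ otherwise, with $e_{-1}=1$. The sequence
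$$
P_j=2^{-\zeta j/2}e_{j-1}\ ,\qquad j\ge0\ ,
$$
decreases from $P_0=1$. A particle that has completed stage $j$ is kept for stage $j+1$ with probability $P_{j+1}/P_j$, and is discarded otherwise. Let $I_j$ indicate that it reaches stage $j$. A particle with $G=0$ is discarded at once and contributes zero; for it we set $e_{-1}=1$ and $e_j=0$ for $j\ge0$.

\emph{Estimator.} Using $N$ independent particles and stages $0,\dots,L$, let
\begin{equation}\label{eq:est}
\widehat\gamma(g)=\frac1N\sum_{i=1}^NG^i\sum_{j=0}^L\frac{I_j^i}{P_j^i}\,(Y_j^i-Y_{j-1}^i)\ .
\end{equation}
Define $\widehat\gamma(1)$ from the same particles with $g_l\equiv1$. The output $\widehat Y$ is the projection of $\widehat\gamma(g)/\widehat\gamma(1)$ onto $[-1,1]$, or $0$ if $\widehat\gamma(1)\le0$.

A stage on mesh $l$ needs $\cG_l$, at most its first two derivatives, $g_l$, and some $k\times k$ linear algebra. We charge $\kappa^3h_l^{-\zeta}$ for it. Draws from $\pi_0$ involve no PDE solve and are not charged. If the sampler starts from $\eta_0$, the cost of those draws is additional.

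\section{Noise-Uniform Complexity}\label{sec:main}

\subsection{Main Result}

Write $\cG_\infty=\cG$ and $g_\infty=g$. The following conditions are required for $\nu$-almost every $w$.

\begin{itemize}
\item[({\bf A1})] On $Q_{1/\kappa}$ the function $g$ is $\kappa$-Lipschitz with $|g|\le1$. For $0\le l\le\infty$, the map $\cG_l$ is $C^2$ there, with $\|D\cG_l\|\le\kappa$, $\|D^2\cG_l\|\le\kappa$ and
$$
|\cG_l-\cG|+\|D\cG_l-D\cG\|+|g_l-g|\le\kappa h_l^\alpha\ .
$$
In addition, $\nu(\kappa^{12M}+\kappa^{3+7\zeta/\alpha})<\infty$.
\item[({\bf A2})] If $v\in Q_{1/\kappa}$ and $\dist(\cG(v),\Omega)<1/\kappa$, then $|D\cG(v)^\top b|\ge|b|/\kappa$ for all $b\in\bbR^M$.
\end{itemize}
For fixed data in the uniform case, we also ask that the level sets of $\cG$ cross the faces of the cube transversally.
\begin{itemize}
\item[({\bf A3})] If $v\in Q_{1/\kappa}$, $\cG(v)\in\Omega$ and $|v_i|\ge1-1/\kappa$, then $\ker D\cG(v)$ contains a unit vector $\theta$ with $\theta_i\ge1/\kappa$.
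\end{itemize}
These conditions do not involve the likelihood, and they allow level sets with many components.

\begin{theorem}\label{thm:main}
Assume (A1--2) and put $\cE_L=\sum_{j=0}^L2^{\zeta j/2}e_{j-1}$. There is a $C<\infty$, depending only on $\alpha$ and $\zeta$, such that for every $\lambda$ with $Z>0$, every $N\ge1$ and $L\ge0$, and either initialisation,
\begin{align}
\bbE\big[\{\widehat\gamma(g)-\gamma(g)\}^2\big]+Z^2\,\bbE\big[\{\widehat Y-\eta(g)\}^2\big]&\le C\Big\{\frac{\pi(G^2\cE_L)}{N}+\pi(Ge_L)^2\Big\}\ ,\label{eq:mse}\\
\bbE[\mathrm{cost}]&\le CN\,\pi\big(\kappa^{3+7\zeta/\alpha}\cE_L\big)\ .\label{eq:work}
\end{align}
\end{theorem}

Variance, bias and cost are all controlled by first moments of the indicators $e_j$. Hence an error of size one with probability $\delta_j$ costs no more than an error of size $\delta_j$ with probability one.

\subsection{Proof of Theorem \ref{thm:main}}

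In this subsection $C$ depends only on $\alpha$ and $\zeta$. By Lemma \ref{lem:transport}, the algorithm is well defined and $\cG(x_\infty)=z$. The first lemma shows that the limiting particle, with its weight, represents the exact posterior.

\begin{lem}\label{lem:id}
Assume (A1--2). A version of $q_g$ is the bounded function
\begin{equation}\label{eq:q}
q_g(z)=\int\nu(dw)\int\bar\rho(v)\,\psi_r(F(v)-z)\,W_\infty\,g(x_\infty)\,dv\ ,\qquad z\in\Omega\ .
\end{equation}
With this version, $\gamma(g)=\pi(GY_\infty)$ for every $\lambda$. It is continuous in the Lipschitz case, and in the uniform case under (A3).
\end{lem}

\begin{proof}
Let $\ell$ be bounded, measurable and zero outside $\Omega$. Fix $w$ and $|s|<r$, and let $S_s(v)=x_\infty(v,F(v)-s)$ on the set $U$ of Lemma \ref{lem:transport}. By part (iii) of that lemma, every $x\in Q$ with $\cG(x)\in\Omega$ has exactly one preimage under $S_s$, and $\det DS_s=J_\infty>0$. Since $\cG\circ S_s=F-s$, the change of variables formula gives
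$$
\int_Q\ell(\cG(x))\,(g\rho)(x)\,dx=\int_U\ell(F(v)-s)\,(g\rho)(S_sv)\,J_\infty\,dv\ .
$$
Integrate against $\psi_r(s)\,ds\,\nu(dw)$ and substitute $z=F(v)-s$ for $s$. For $z\in\Omega$, the set $U$ contains every $v\in Q_{1/(2\kappa)}$ with $|F(v)-z|<r$. We obtain $\mu(g\,\ell(\cG))=\int\ell q_g\,dz$, with $q_g$ as in \eqref{eq:q}.

By Lemma \ref{lem:inc} below, $W_\infty\le C$. This justifies Fubini's theorem, and it bounds the integrand in \eqref{eq:q} by a constant times $\kappa^{6M}\bar\rho$, which is integrable. In the Lipschitz case the integrand is continuous in $z$. In the uniform case it is continuous at $z$ unless $|F(v)-z|<r$ and $x_\infty\in\partial Q$. Under (A3) this event is null by Lemma \ref{lem:margin}(i). Dominated convergence gives the continuity of $q_g$.
\end{proof}

When $q_g$ and $q_1$ are continuous, the zero-noise target \eqref{eq:target} is therefore the limit of the small-noise targets.

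\begin{lem}\label{lem:inc}
Assume (A1--2). For a particle with $G>0$ we have $0\le W_j\le C$ for $0\le j\le\infty$, and
$$
|Y_m-Y_j|\le Ce_j\ ,\qquad-1\le j<m\le\infty\ .
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:transport} and (A1), the factors $J_j$ and $g_{l_0+j}(x_j)$ are bounded by $2$ and lie within $\delta_j$ of their limits. Also $J_j>0$. It remains to consider $\rho(x_j)/\bar\rho(v)$.

In the Lipschitz case the normalising constant of $\bar\rho_i$ is at most $1+3/\kappa$. For $|t-v_i|\le16\kappa r$ we have $\rho_i(t)\le\rho_i(v_i)+1/\kappa$. Hence
$$
\frac{\rho_i(t)}{\bar\rho_i(v_i)}\le1+\frac3\kappa\ ,\qquad\frac1{\bar\rho_i(v_i)}\le\kappa\Big(1+\frac3\kappa\Big)\ .
$$
Since $|x_j-v|\le16\kappa r$ and $k\le\kappa$, it follows that $\rho(x_j)/\bar\rho(v)\le\exp(3)$. Changing one coordinate at a time gives
$$
\frac{|\rho(x_j)-\rho(x_\infty)|}{\bar\rho(v)}\le\exp(3)\,\kappa^{5/2}|x_j-x_\infty|\le\exp(3)\,\delta_j\ .
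$$
Thus $|Y_j|\le C$ and $|Y_j-Y_\infty|\le C\delta_j$, which proves the claim.

In the uniform case, $\rho(x_j)/\bar\rho(v)=(1+1/(2\kappa))^k1_Q(x_j)\le2$. This settles the claim when $e_j=1$. Otherwise $\big||x_i|_\infty-1\big|>\delta_i$ for some $i\le j$. For $m\ge i$ we have $|x_m-x_i|\le2\kappa^{-5}\delta_i\le\delta_i$, so $1_Q(x_m)$ does not depend on $m\ge i$. The claim then follows from the bounds on the other two factors.
\end{proof}

We now prove the theorem. Condition on the starting point $(w,v,z)$ of one particle with $G>0$. Then $Y_j$ and $P_j$ are deterministic, $\bbE[I_j]=P_j$, and $I_iI_j=I_{\max(i,j)}$. The inner sum $X$ in \eqref{eq:est} has conditional mean $Y_L$. Writing $T_j=Y_L-Y_{j-1}$, its conditional second moment is
$$
\sum_{i,j=0}^L\frac{(Y_i-Y_{i-1})(Y_j-Y_{j-1})}{P_{\min(i,j)}}=\sum_{j=0}^L\frac{T_j^2-T_{j+1}^2}{P_j}\le C\sum_{j=0}^L\frac{e_{j-1}^2}{P_j}=C\cE_L\ ,
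$$
by Lemma \ref{lem:inc}. So $\bbE[(GX)^2]\le C\pi(G^2\cE_L)$, and the variance of $\widehat\gamma(g)$ is at most $C\pi(G^2\cE_L)/N$. By Lemmas \ref{lem:id} and \ref{lem:inc}, its bias is $\pi(G(Y_L-Y_\infty))$, which has modulus at most $C\pi(Ge_L)$. The same bounds hold for $\widehat\gamma(1)$.

Put $\Delta_g=\widehat\gamma(g)-\gamma(g)$, and note that $|\eta(g)|\le1$. If $|\Delta_1|\le Z/2$, use
$$
\frac{\widehat\gamma(g)}{\widehat\gamma(1)}-\eta(g)=\frac{\Delta_g-\eta(g)\Delta_1}{\widehat\gamma(1)}\ .
$$
Otherwise use $|\widehat Y-\eta(g)|\le2$. In both cases $Z|\widehat Y-\eta(g)|\le4(|\Delta_g|+|\Delta_1|)$, and \eqref{eq:mse} follows.

Finally, minimality of $l_0$ gives $h_{l_0}^{-\alpha}\le C\kappa^7$. Stage $j$ therefore costs at most $C\kappa^{3+7\zeta/\alpha}2^{\zeta j}$, and it is reached with probability $P_j$. Since $\sum_{j\le L}2^{\zeta j}P_j=\cE_L$, this proves \eqref{eq:work}.\qed

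\subsection{Cost Analysis}

For $0<\epsilon<1/2$ choose
\begin{equation}\label{eq:choice}
L=\big\lceil\alpha^{-1}\log_2(1/\epsilon)\big\rceil\ ,\qquad\Lambda_L=\sum_{j=0}^L2^{(\zeta/2-\alpha)j}\ ,\qquad N=\lceil\epsilon^{-2}\Lambda_L\rceil\ .
\end{equation}
Then $\delta_L\le\epsilon$, $\Lambda_L/N\le\epsilon^2$ and $N\Lambda_L\le C\,\cC(\epsilon)$.

\begin{theorem}\label{thm:cost}
Assume (A1--2), start from $\pi_0$, and use \eqref{eq:choice}.
\begin{itemize}
\item[(a)] In the Lipschitz case, and in the uniform case under (A3), the bounds \eqref{eq:headline} hold for every $\lambda$ with $Z>0$. The constant $C$ is independent of $\lambda$ and $\epsilon$.
\item[(b)] In the uniform case without (A3), suppose that $\Omega=\bbR^M$ and that $\cG$ takes values in a bounded ball $\cB$. Let $y$ be drawn from $\cG(u)$, with $u\sim\mu$, through an arbitrary Markov kernel. Let $\lambda=\lambda_y$ be the conditional law of $z$ given $y$ when that kernel is applied to $z$ uniform on $\cB$. Then $\eta(g)=\bbE[g\mid y]$. Averaged over $y$, the RMSE is at most $C\epsilon$ and the expected cost is at most $C\,\cC(\epsilon)$. The constant $C$ is independent of the kernel and of $\epsilon$.
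\end{itemize}
\end{theorem}

\begin{proof}
We have $G_0\le C\kappa^{6M}$. In the Lipschitz case $e_j\le\delta_j$ and $\cE_L\le C\Lambda_L$, so (a) follows from Theorem \ref{thm:main} and the moments in (A1).

In the uniform case $\kappa$ is constant, and a particle undecided at stage $j$ has $\big||x_\infty|_\infty-1\big|\le2\delta_j$. In the notation of Lemma \ref{lem:margin},
\begin{equation}\label{eq:ej}
\pi_0(e_j)\le\delta_j+\int\mathfrak m(z,2\delta_j)\,\lambda(dz)\ .
\end{equation}
Under (A3) this is at most $C\delta_j$, by part (i) of that lemma. Hence $\pi_0(\cE_L)\le C\Lambda_L$, and (a) follows again.

For (b), let $\bbP_0$ be the law of $y$ when $z$ is uniform on $\cB$. The true law of $(\cG(u),y)$ has density $|\cB|q_1(z)$ with respect to this reference model. Weighting by $g$ replaces $q_1$ by $q_g$. Hence $\eta(g)=\bbE[g\mid y]$, and the data have law $|\cB|Z\,d\bbP_0$. Since $\int\lambda_y\,d\bbP_0$ is uniform on $\cB$, inequality \eqref{eq:ej} and Lemma \ref{lem:margin}(ii) give $\int\pi_0(e_j)\,d\bbP_0\le C\delta_j$. When the RMSE is averaged, the factor $Z$ cancels. By \eqref{eq:mse} and Jensen's inequality the average is at most
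$$
C\int\big\{(\pi_0(\cE_L)/N)^{1/2}+\pi_0(e_L)\big\}\,d\bbP_0\le C\epsilon\ .
$$
The cost bound follows from \eqref{eq:work}, because $Z\le\sup q_1<\infty$.
\end{proof}

The constants in Theorem \ref{thm:cost} grow exponentially with $M$, because prior samples must find the set $\{|F-z|<r\}$. In the Lipschitz case the overhead of passing from the coarse problem to the exact one is only polynomial. If the sampler starts from $\eta_0$, Theorem \ref{thm:main} gives
$$
\mathrm{RMSE}\le C\epsilon\,Z_0/Z\ ,\qquad\bbE[\mathrm{cost}]\le C\,\eta_0(\kappa^{3+7\zeta/\alpha})\,\cC(\epsilon)\ ,
$$
with $C$ depending only on $\alpha$ and $\zeta$. For additive noise and $\Omega=\bbR^M$, both $Z_0$ and $Z$ are probability densities in $y$, so the mean of $Z_0/Z$ over the data is at most one.

\section{Bayesian Inverse Problem}\label{sec:ip}

Let $\cD\subset\bbR^d$, $d\le3$, be a bounded convex polytope, and let $V=H_0^1(\cD)$. For $f\in L^2(\cD)$, let $p=p(a)\in V$ solve
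$$
-\nabla\cdot(a\nabla p)=f\quad\text{in }\cD\ .
$$
Given $o_0,\dots,o_M\in V^*$ and a Lipschitz map $\Psi:L^\infty(\cD)\times\bbR\to[-1,1]$, set
$$
\cG(u)=(o_1(p),\dots,o_M(p))^\top\ ,\qquad g(u)=\Psi(a,o_0(p))\ .
$$
Take $\alpha=1$, or $\alpha=2$ if all the $o_m$ belong to $L^2(\cD)$. We consider two priors, with $\bar u,\phi_i\in W^{1,\infty}(\cD)$ and independent $u_i$.
\begin{itemize}
\item \emph{Uniform:} $a=\bar u+\sum_{i=1}^Ku_i\phi_i$ with $K\le\infty$, $u_i\sim U[-1,1]$ and $\inf\bar u>\sum_i\|\phi_i\|_{L^\infty}$. Put $\omega_i=1$.
\item \emph{Lognormal:} $a=\exp(\bar u+\sum_{i=1}^\infty u_i\phi_i)$ with $u_i\sim N(0,1)$. Put $\omega_i=\sqrt{\log(i+2)}$.
\end{itemize}
In both cases we assume $\sum_i\omega_i\|\phi_i\|_{W^{1,\infty}}<\infty$.

Let $a^l$ be obtained by keeping the first $K_l<\infty$ terms of the series, where $\sum_{i>K_l}\omega_i\|\phi_i\|_{L^\infty}\le Ch_l^\alpha$. Let $p^l(a^l)$ be the continuous piecewise linear Galerkin solution on a shape-regular mesh of width at most $Ch_l$. These define $\cG_l$ and $g_l$. The exponent $\zeta$ is such that assembly, one solve and the evaluation of $\Psi$ cost at most $Ch_l^{-\zeta}$. The first two derivatives in $k$ coordinates take $O(k^2)$ further solves, in agreement with the charge in Section \ref{sec:alg}.

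For infinite series we use the following hypotheses.
\begin{itemize}
\item[({\bf B1})] The functionals $o_1,\dots,o_M$ are linearly independent, and $f$ is bounded below by a positive constant on each compact subset of $\cD$.
\item[({\bf B2})] For the uniform prior, the span of the $\phi_i$ is dense in $L^4(\cD)$. For the lognormal prior, there are $C,\vartheta>0$ such that for all $\chi\in V$ and $k\ge1$, some $\beta\in\bbR^k$ satisfies
$$
\Big\|\chi-\sum_{i\le k}\beta_i\phi_i\Big\|_{L^4}\le Ck^{-\vartheta}\|\chi\|_V\ ,\qquad|\beta|\le Ck^C\|\chi\|_V\ .
$$
\item[({\bf B3})] For the uniform prior, the span stays dense when any one $\phi_i$ is removed.
\end{itemize}
As an example, take the real trigonometric system of a box whose interior contains $\overline\cD$, ordered by frequency. Multiply its $i$th member by a constant times $i^{-s}$, where $s>1+1/d$. Extend $\chi$ by zero and truncate its Fourier series. The embedding $H^{3/4}\subset L^4$ then gives (B2) with $\vartheta=1/(4d)$. Any one Fourier coefficient can be cancelled by adding a smooth function supported outside $\overline\cD$, which gives (B3).

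Call $u^\dagger$ \emph{admissible} if $\sum_i|u_i^\dagger|\,\|\phi_i\|_{W^{1,\infty}}<\infty$ and, for the uniform prior, $|u_i^\dagger|<1$ for all $i$. Almost every prior draw is admissible.

\begin{theorem}\label{thm:pde}
Let the series be infinite and assume (B1--2). For the uniform prior assume also (B3). Then $\cG(u)$ has a bounded continuous density $q_1$, which is positive at $\cG(u^\dagger)$ for every admissible $u^\dagger$. There are a choice of $(w,v)$ and $\kappa$, and a constant $C$, such that the sampler started from $\pi_0$ with parameters \eqref{eq:choice} satisfies
$$
\bbE\big[\{\widehat Y-\eta(g)\}^2\big]^{1/2}\le\frac{C\epsilon}{\lambda(q_1)}\ ,\qquad\bbE[\mathrm{cost}]\le C\,\cC(\epsilon)
$$
for all $0<\epsilon<1/2$ and all probability measures $\lambda$ on $\bbR^M$ with $\lambda(q_1)>0$. For the uniform prior without (B3), the conclusion of Theorem \ref{thm:cost}(b) holds.
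\end{theorem}

For standard Gaussian $\xi$, the denominator $\bbE[q_1(y-\sigma\xi)]$ is continuous in $(y,\sigma)$. It is positive if $\sigma>0$ or $q_1(y)>0$. For $y=\cG(u^\dagger)+\sigma\xi^\dagger$, with any admissible $u^\dagger$ and any $\xi^\dagger$, it is therefore bounded below over $0\le\sigma\le1$. In particular, for $L^2$ functionals and $\zeta<4$, accuracy $\epsilon$ costs $O(\epsilon^{-2})$ with one constant for all these noise levels.

For a finite series, Sard's theorem takes the place of (B1--3).

\begin{theorem}\label{thm:finite}
Take the uniform prior with $K<\infty$, and noise $N(0,\sigma^2I)$. There is a closed Lebesgue-null set $\mathcal N\subset\bbR^M$ with the following property. Each $y^\dagger\in\cG((-1,1)^K)\setminus\mathcal N$ has a neighbourhood and a constant $C$ such that, for all $y$ in the neighbourhood, $0\le\sigma\le1$ and $0<\epsilon<1/2$, one can estimate $\eta(g)$ with RMSE at most $C\epsilon$ at expected cost at most $C\,\cC(\epsilon)$.
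\end{theorem}

This statement is empty if $D\cG$ nowhere has rank $M$, for instance if $K<M$.

\subsection{Error and Rank Estimates}

For $\Theta\ge1$, let $\cA_\Theta$ be the set of \emph{complex} coefficients with $\operatorname{Re}a\ge1/\Theta$ and $\|a\|_{W^{1,\infty}}\le\Theta$. Complex coefficients will give estimates for derivatives through Cauchy's formula. The constants in this subsection do not depend on $\Theta$.

\begin{prop}\label{pr:fem}
For $a,a'\in\cA_\Theta$ we have $\|p(a)\|_V+\|p^l(a)\|_V\le C\Theta$, $\|p(a)\|_{H^2}\le C\Theta^3$, and
$$
\big|o_m\big(p(a)-p^l(a')\big)\big|\le C\Theta^9\big(h_l^\alpha+\|a-a'\|_{L^\infty}\big)\ ,\qquad0\le m\le M\ .
$$
\end{prop}

\begin{proof}
The associated sesquilinear form has coercivity constant $1/\Theta$ and continuity constant $\Theta$. This gives the first bound. On a convex domain, $p\in V$ and $\Delta p\in L^2$ imply $\|p\|_{H^2}\le C\|\Delta p\|_{L^2}$ \cite{grisvard}. Applying this to $-\Delta p=(f+\nabla a\cdot\nabla p)/a$ gives the second bound.

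C\'ea's lemma and the interpolation estimate \cite{ciarlet} give $\|p(a)-p^l(a)\|_V\le C\Theta^5h_l$. If $o_m\in L^2$, the adjoint solution also has $H^2$ norm at most $C\Theta^3$. Galerkin orthogonality then bounds the error in $o_m$ by $\Theta\cdot C\Theta^5h_l\cdot C\Theta^3h_l$. Finally, subtracting the two Galerkin equations gives $\|p^l(a)-p^l(a')\|_V\le C\Theta^2\|a-a'\|_{L^\infty}$.
\end{proof}

Now let $a\in\cA_\Theta$ be real and let $b\in\bbR^M$ be a unit vector. Define $\tilde p\in V$ by
$$
\int_\cD a\nabla\tilde p\cdot\nabla\chi=\sum_{m=1}^Mb_mo_m(\chi)\ ,\qquad\chi\in V\ ,
$$
and put $\Pi=\nabla p\cdot\nabla\tilde p$. Differentiating the weak form shows that the derivative of $b\cdot\cG$ with respect to the coefficient, in the direction $\dot a$, is
\begin{equation}\label{eq:adj}
-\int_\cD\dot a\,\Pi\ .
\end{equation}
The next result shows that this never vanishes in the direction $\dot a=a\tilde p$. Positivity of the source is used in a related way to prove stability in coefficient identification \cite{bonito}.

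\begin{prop}\label{pr:rank}
Under (B1) we have $\|\tilde p\|_V\le C\Theta$, $\|\Pi\|_{L^{4/3}}\le C\Theta^4$, and
$$
\int_\cD a\tilde p\,\Pi=\frac12\int_\cD f\tilde p^{\,2}\ge\frac1{C\Theta^2}\ .
$$
\end{prop}

\begin{proof}
The first bound follows from coercivity. The second follows from H\"older's inequality and $\|\nabla p\|_{L^4}\le C\|p\|_{H^2}$. For $\chi\in C_c^\infty(\cD)$, testing the equation for $p$ with $\chi^2/2$ gives $\int a\chi\nabla p\cdot\nabla\chi=\frac12\int f\chi^2$. Both sides are continuous on $V$, since $V\subset L^4$ and $\nabla p\in L^4$. Thus the identity holds for $\chi=\tilde p$.

By linear independence and the density of $C_c^\infty(\cD)$ in $V$, there are $\chi_1,\dots,\chi_M\in C_c^\infty(\cD)$ for which $(o_m(\chi_n))$ is the identity matrix. Let $\cD_0$ be the union of their supports, and let $\chi=\sum_mb_m\chi_m$. Then
$$
1=\int_\cD a\nabla\tilde p\cdot\nabla\chi=-\int_\cD\tilde p\;\nabla\cdot(a\nabla\chi)\le C\Theta\|\tilde p\|_{L^2(\cD_0)}\ .
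$$
Since $f\ge0$ on $\cD$ and $f$ is bounded away from zero on $\cD_0$, the lower bound follows.
\end{proof}

\subsection{Verification of Assumptions}\label{sec:verify}

The inequalities in (A1--3) remain true when $\kappa$ is increased. We use this without further comment.

\begin{proof}[Proof of Theorem \ref{thm:pde}]
We verify the assumptions of Theorem \ref{thm:cost} with $\Omega=\bbR^M$. Boundedness and continuity of $q_1$ then follow from Lemma \ref{lem:id}.

\emph{Uniform prior.} Let $v=(u_1,\dots,u_k)$, with $k$ chosen below, and let $w$ consist of the remaining coordinates. There are $\tau>0$ and $\Theta$, independent of $k$, such that $a,a^l\in\cA_\Theta$ and $\|a-a^l\|_{L^\infty}\le Ch_l^\alpha$ whenever each $u_i$ is a complex number within $2\tau$ of $[-1,1]$. The exact and Galerkin solutions are holomorphic in $v$ on this set. Proposition \ref{pr:fem} and Cauchy's estimates, applied to $\cG_l$, $\cG_l-\cG$ and $o_0(p)$, give (A1) for a large constant $\kappa$.

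As $a$ ranges over the real elements of $\cA_\Theta$ and $b$ over unit vectors, the functions $a\tilde p$ form a bounded subset of $V$. This set is precompact in $L^4$, because $d\le3$. By (B2), for any tolerance there is a finite list of finite combinations $\sum\beta_i\phi_i$ such that each $a\tilde p$ lies within that tolerance of one of them. Let $k_0$ be the largest index used. For a small tolerance and $k\ge k_0$, formula \eqref{eq:adj} and Proposition \ref{pr:rank} give $|b\cdot D\cG\,\beta|\ge1/C$ with $|\beta|\le C$. This is (A2).

Under (B3), repeat the argument with $\phi_i$ removed, for each $i\le k_0$, and let $k\ge k_0$ bound all the indices used. For every $i\le k$, the matrix $D_{-i}\cG$ obtained by deleting column $i$ then has a uniformly bounded right inverse. We can therefore solve $D\cG\,\theta=0$ with $\theta_i=1$ and $|\theta|\le C$. Normalising $\theta$ gives (A3).

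\emph{Lognormal prior.} We write the Gaussian as a mixture of measures on cubes by randomised rounding. Let $m_i=\lfloor u_i+\upsilon_i\rfloor$, where the $\upsilon_i\sim U[0,1]$ are independent of each other and of $u$, and let $v_i=u_i-m_i$. Since $\bbP(m_i=m\mid u_i)=(1-|u_i-m|)_+$, the $v_i$ are independent given $(m_i)$, with densities
$$
\rho_i(t)\propto(1-|t|)_+\exp(-m_it-t^2/2)\ .
$$
By Jensen's inequality the normalising constant is at least $e^{-1/2}$. Hence $\rho_i$ has Lipschitz constant at most $4e^{2|m_i|}$. Let $n=\lceil\sup_i(1+|m_i|)/\omega_i\rceil$. For integers $x\ge6$,
\begin{equation}\label{eq:tail}
\bbP(n>x)\le\sum_i\bbP(|u_i|>x\omega_i/2)\le2\sum_i(i+2)^{-x^2/8}\le Ce^{-x^2/16}\ .
\end{equation}
With constants $C_1$ and then $C_2$ to be chosen large, set
$$
k=\lceil e^{C_1n}\rceil\ ,\qquad\kappa=\exp(C_2n^{3/2})\ ,\qquad v=(v_i)_{i\le k}\ ,\qquad w=\big((m_i)_{i\ge1},(v_i)_{i>k}\big)\ .
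$$
By \eqref{eq:tail}, all moments of $\kappa$ are finite. For $i\le k$ we have $|m_i|\le n\omega_k\le C(C_1)n^{3/2}$. For large $C_2$ we are therefore in the Lipschitz case. On mesh $l$ the sampler reads only $n$ and the first $\max(k,K_l)$ coordinates. Their joint law is explicit, because $\{n\le x\}$ is a product event.

Choose $\tau>0$ with $2\tau\sum_i\|\phi_i\|_{W^{1,\infty}}\le1$, and let the $v_i$ be complex numbers within $2\tau$ of $[-1,1]$. The exponent in $a$, and each of its truncations, has $W^{1,\infty}$ norm at most $Cn$ and imaginary part bounded by one. Hence $a,a^l\in\cA_\Theta$ with $\Theta=e^{Cn}$, where $C$ does not depend on $C_1$. Also $\|a-a^l\|_{L^\infty}\le Cn\Theta h_l^\alpha$. Proposition \ref{pr:fem} and Cauchy's estimates give (A1) for large $C_2$.

For (A2), apply (B2) to $\chi=\tilde p$. Since $\partial a/\partial v_i=a\phi_i$, formula \eqref{eq:adj} and Proposition \ref{pr:rank} give
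$$
-b\cdot D\cG\,\beta=\int_\cD a\Big(\sum_{i\le k}\beta_i\phi_i\Big)\Pi\ge\frac1{C\Theta^2}-C\Theta^6k^{-\vartheta}\ge\frac1{2C\Theta^2}
$$
if $C_1$ is large. As $|\beta|\le Ck^C\Theta$, we obtain $|D\cG^\top b|\ge e^{-C'n}$ for some $C'$. This is at least $1/\kappa$ for large $C_2$.

\emph{Positivity.} Let $u^\dagger$ be admissible. The rank arguments above apply to $a(u^\dagger)$, so there is a set $S$ of $M$ indices for which $\partial\cG/\partial u_S$ is invertible at $u^\dagger$. The map $\cG$ is jointly $C^1$ in $u_S$ and the remainder $\sum_{i\notin S}u_i\phi_i\in L^\infty$. Suppose that the remainder is close enough to its value at $u^\dagger$. By the implicit function theorem, $u_S\mapsto\cG$ then maps a fixed small neighbourhood of $u_S^\dagger$ diffeomorphically, with bounded Jacobian, onto a set containing a fixed ball about $\cG(u^\dagger)$. The density of $u_S$ is bounded below on that neighbourhood.

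The condition on the remainder is independent of $u_S$ and has positive probability. Indeed, it suffices that finitely many coordinates are near those of $u^\dagger$ and that the independent tail of the series is small. Hence $q_1$ is bounded below almost everywhere on the ball, and by continuity at its centre.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $v=u$. As above, (A1) holds and $\cG$ is analytic near $Q$. Let $\mathcal N$ consist of the critical values attained in $Q$ by $\cG$ and by its restrictions to the hyperplanes $\{v_i=\pm1\}$. This set is compact, and it is null by Sard's theorem. Let $y^\dagger$ be as in the statement. On $Q\cap\{\cG=y^\dagger\}$ the matrix $D\cG$ has rank $M$, and so does $D_{-i}\cG$ wherever $|v_i|=1$. By compactness, (A2) and (A3) hold for a small ball $\Omega$ about $y^\dagger$ and a large $\kappa$. The positivity argument above gives $q_1(y^\dagger)>0$.

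Choose $\varrho>0$ such that the closed ball of radius $2\varrho$ about $y^\dagger$ lies in $\Omega$ and $q_1$ is bounded below on it. Let $\chi:\bbR^M\to[0,1]$ be Lipschitz, supported in $\Omega$, and equal to one on that ball. For $|y-y^\dagger|<\varrho$ and $\lambda=N(y,\sigma^2I)$, the unnormalised posterior integral splits as
$$
\gamma(g)=\lambda(\chi q_g)+\mu\big(g\,\ell(\cG)\big)\ .
$$
Here $\ell$ is $1-\chi$ times the density of $\lambda$, and $\ell=0$ if $\sigma=0$.

Estimate the first term by \eqref{eq:est}, with $G_0$ multiplied by $\chi(z)$. Particles with $z\notin\Omega$ then have weight zero, and the proofs of Theorems \ref{thm:main} and \ref{thm:cost}(a) apply unchanged. For the second term, $\ell$ vanishes within distance $\varrho$ of $y$, so it is bounded and Lipschitz uniformly in $y$ and $\sigma$. Hence $|g_l\,\ell(\cG_l)-g\,\ell(\cG)|\le Ch_l^\alpha$, and ordinary MLMC with prior samples applies. Both estimates have RMSE at most $C\epsilon$ and cost at most $C\,\cC(\epsilon)$.

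Finally, $Z\ge\lambda(\chi q_1)\ge C^{-1}\bbP(|\xi|\le\varrho)$ for $\sigma\le1$. The ratio argument in the proof of Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:ex}

\subsection{Set-Up}

Let $k=M=1$ and $y=0$. Let $v\sim U[-1,1]$, let $w=\pm1$ be an independent fair sign, and let the noise be $N(0,\sigma^2)$. First take
$$
\cG=v\ ,\qquad\cG_l=v+h_l^\alpha/2\ ,\qquad g=(v+w)/4\ ,
$$
so that $\eta(g)=0$. Assumptions (A1--3) hold with $\kappa=2$ and $\Omega=(-\frac12,\frac12)$. The proof of Theorem \ref{thm:finite} gives cost $C\,\cC(\epsilon)$ for all $\sigma\le1$.

We compare this with the estimator of \cite{bjltz} on levels $l_1\le l_2$,
\begin{equation}\label{eq:rw}
\eta_{l_1}^{N_{l_1}}(g)+\sum_{l=l_1}^{l_2-1}\Big\{\frac{\eta_l^{N_l}(g\,\ell_{l+1}/\ell_l)}{\eta_l^{N_l}(\ell_{l+1}/\ell_l)}-\eta_l^{N_l}(g)\Big\}\ .
\end{equation}
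Here $\ell_l=\exp(-\cG_l^2/(2\sigma^2))$. We grant it perfect mixing, so the $\eta_l^{N_l}$ are independent empirical measures of $N_l\ge1$ exact samples from the level-$l$ posterior. Each such sample is charged only $h_l^{-\zeta}$.

\subsection{Results}

\begin{prop}\label{pr:rw}
For each $0<\epsilon<1/4$ there is a $\sigma_0>0$ with the following property. If $0<\sigma<\sigma_0$, every choice of $l_1$, $l_2$ and $(N_l)$ for which \eqref{eq:rw} has RMSE at most $\epsilon$ costs at least $\frac1{16}8^{-\zeta/\alpha}\epsilon^{-2-\zeta/\alpha}$.
\end{prop}

\begin{proof}
Only finitely many choices cost less than this. It suffices to show that, for each of them, the lower limit of the mean square error as $\sigma\to0$ exceeds $\epsilon^2$.

If $l_1=l_2=l$, the lower limit is at least $1/(16N_l)+h_l^{2\alpha}/64$. This can be at most $\epsilon^2$ only if $N_l\ge\epsilon^{-2}/16$ and $h_l^\alpha\le8\epsilon$, which contradicts the bound on the cost.

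If $l_1<l_2$, the samples on level $l=l_1$ enter \eqref{eq:rw} only through $\sum_i\varpi_i\,g(w^i,v^i)$. The $\varpi_i$ are normalised weights proportional to $\exp\{(h_l^\alpha-h_{l+1}^\alpha)v^i/(2\sigma^2)\}$. The signs $w^i$ are independent of everything else, so the mean square error is at least $\bbE[\sum_i\varpi_i^2]/16$. As $\sigma\to0$, the variables $(v^i+h_l^\alpha/2)/\sigma$ converge in law to independent standard normals. Hence $\max_i\varpi_i\to1$ in probability, and the lower limit is at least $1/16$.
\end{proof}

The analysis in \cite{bjltz} allows any bounded measurable $g$ and uses convergence only of the values $\cG_l$. We assume that $g$ is Lipschitz and that the derivatives converge. Neither assumption can be dropped from a noise-uniform result, whatever the algorithm.

\begin{prop}
Let $0<\epsilon<1/8$. Consider randomised algorithms that learn about $\cG$ only by evaluating $\cG_l$ and its derivatives, at cost at least $h_l^{-\zeta}$. Require RMSE at most $\epsilon$ for all $\sigma\in[0,1]$ and all models with the prior and data above that satisfy (A1--2) with $\kappa=2$ and $\Omega=\bbR$.
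\begin{itemize}
\item[(i)] If the Lipschitz condition on $g$ is removed, the worst-case expected cost is infinite.
\item[(ii)] If the term $\|D\cG_l-D\cG\|$ is removed from (A1), the worst-case expected cost is at least $\frac78(4\epsilon)^{-2\zeta/\alpha}$. For $\zeta>\alpha$ this is of larger order than $\cC(\epsilon)$.
\end{itemize}
\end{prop}

\begin{proof}
Suppose that two models have the same $\cG_l$ for $l\le m$, and that their targets differ by at least $8\epsilon$. Run the algorithm on both with the same randomness. If it uses no level beyond $m$, the outputs agree, and one of them has error at least $4\epsilon$. By Markov's inequality this has probability at most $1/8$. So the expected cost is at least $\frac78h_{m+1}^{-\zeta}$.

In both parts take $\cG_l=v$ for $l\le m$, and $\cG_l=\cG$ for $l>m$. For (i), let $g=\operatorname{sign}v$ and $\cG=v\pm h_m^\alpha/4$. The targets tend to $\mp1$ as $\sigma\to0$, and $m$ is arbitrary.

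For (ii), let $\sigma=0$, $g=w$, $\tau=4\epsilon$ and $\cG=v\pm w\tau^2\sin(v/\tau)$. Let $m$ be the last level with $h_m^\alpha\ge\tau^2$. We have $\frac12\le D\cG\le\frac32$ and $|D^2\cG|\le1$, so the remaining assumptions hold. The posterior mass of $w$ is proportional to $1/(1\pm w\tau)$, so the targets are $\mp\tau$.
\end{proof}

Finally, taking $\cG_l=\cG=v$ and letting $g$ depend only on $w$ gives an arbitrary forward problem with uniform error $h_l^\alpha$. Any improvement of the rate \eqref{eq:cost} under (A1--3) would therefore also improve forward MLMC.

\appendix
\renewcommand{\thelem}{A.\arabic{lem}}

\section{Technical Results}

Fix $w$, and define the open sets
\begin{align*}
U&=\{v\in Q_{1/(2\kappa)}:\dist(F(v),\Omega)<1/(2\kappa)\}\ ,\\
\mathcal T&=\{(v,z):v\in U,\ |F(v)-z|<2r\}\ .
\end{align*}
Every particle with $G>0$ starts in $\mathcal T$. The errors in (A1) on mesh $l_0+j$ are at most $r\delta_j$. Since $r=c_0\kappa^{-6}$, each smallness condition below holds once $c_0$ is small enough in terms of $\alpha$ alone.

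\begin{lem}\label{lem:transport}
Assume (A1--2). The following hold on $\mathcal T$ for $0\le j\le\infty$.
\begin{itemize}
\item[(i)] The iteration \eqref{eq:move} converges, $x_\infty$ is $C^1$ in $(v,z)$, and $\cG(x_\infty)=z$. Moreover $|x_j-v|\le16\kappa r$ and $|x_j-x_\infty|\le\kappa^{-5}\delta_j$.
\item[(ii)] $\frac12\le J_j\le2$ and $|J_j-J_\infty|\le\delta_j$.
\item[(iii)] For $|s|<r$, the map $S_s(v)=x_\infty(v,F(v)-s)$ on $U$ satisfies $\det DS_s=J_\infty$ and $\|DS_s-I\|\le\frac12$. Each $x\in Q$ with $\cG(x)\in\Omega$ has exactly one preimage under $S_s$.
\end{itemize}
\end{lem}

\begin{proof}
In this proof $C$ depends on $\alpha$ but not on $c_0$. For $v\in U$, assumption (A2) applies, so the smallest singular value of $A$ is at least $1/\kappa-r\ge1/(2\kappa)$. Thus $AB=I$ and $\|B\|\le2\kappa$. The identity
$$
dB=-B\,(dA)\,B+(I-BA)(dA)^\top(AA^\top)^{-1}
$$
gives $\|R(t)\|\le8\kappa^3|t|$.

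(i) For $|t|\le8r$ we have $|Bt|\le16\kappa r$, so $v+Bt\in Q_{1/\kappa}$. For $l_0\le l\le\infty$,
\begin{equation}\label{eq:HA}
\|D\cG_l(v+Bt)-A\|\le16\kappa^2r+2r\le18\kappa^2r\ .
\end{equation}
The map $\Phi_l(t)=t+z-\cG_l(v+Bt)$ has derivative $\{A-D\cG_l(v+Bt)\}B$, of norm at most $36\kappa^3r\le2^{-\alpha-2}$. Also $|\Phi_l(0)|\le4r$. Hence $\Phi_l$ is a contraction from $\{|t|\le8r\}$ into $\{|t|\le6r\}$.

Let $t_\infty$ be the unique fixed point of $\Phi_\infty$. It solves $\cG(v+Bt_\infty)=z$, and it is $C^1$ in $(v,z)$ by the implicit function theorem. Since $t_{j+1}=\Phi_{l_0+j}(t_j)$,
$$
|t_{j+1}-t_\infty|\le2^{-\alpha-2}|t_j-t_\infty|+r\delta_j\ .
$$
By induction, $|t_j-t_\infty|\le2^{\alpha+3}r\delta_j$. Therefore $|x_j-x_\infty|\le2^{\alpha+4}\kappa r\delta_j\le\kappa^{-5}\delta_j$.

(ii) Consider the convex set of pairs $(t,H)$ with $|t|\le8r$ and $\|H-A\|\le18\kappa^2r$. On this set,
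$$
\|H\|\le2\kappa\ ,\quad\|(HB)^{-1}\|\le2\ ,\quad\|R(t)\|\le64\kappa^3r\le1\ ,\quad\|A-H-HR(t)\|\le1/\kappa\ .
$$
Differentiating \eqref{eq:J} shows that $\cJ$ is $72\kappa^5$-Lipschitz in $t$ and $24\kappa$-Lipschitz in $H$ there. Moreover $\cJ(0,A)=I$. Put $H_j=D\cG_{l_0+j}(x_j)$. By \eqref{eq:HA}, the pair $(t_j,H_j)$ lies in the set, and $\|H_j-H_\infty\|\le r\delta_j+\kappa|x_j-x_\infty|\le C\kappa^2r\delta_j$. Consequently
\begin{equation}\label{eq:Jb}
\|\cJ(t_j,H_j)-I\|\le\frac{Cc_0}\kappa\ ,\qquad\|\cJ(t_j,H_j)-\cJ(t_\infty,H_\infty)\|\le\frac{Cc_0\delta_j}\kappa\ .
\end{equation}
For $k\times k$ matrices, changing one column at a time and using Hadamard's inequality gives
$$
|\det X-\det X'|\le k\max(\|X\|,\|X'\|)^{k-1}\|X-X'\|\ .
$$
Since $k\le\kappa$, part (ii) follows from \eqref{eq:Jb}.

(iii) Write $S_s(v)=v+B(v)t(v)$. Then $DS_s=I+R(t)+B\,Dt$. Differentiating $\cG\circ S_s=F-s$ gives $H_\infty DS_s=A$. Solving for $Dt$ yields $DS_s=\cJ(t_\infty,H_\infty)$, and \eqref{eq:Jb} gives $\|DS_s-I\|\le\frac12$.

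Let $x\in Q$ with $\cG(x)\in\Omega$. By (i), every preimage of $x$ lies in the closed ball of radius $16\kappa r$ about $x$. This ball is contained in $U$, since it lies in $Q_{1/(2\kappa)}$ and on it $|F(v)-\cG(x)|\le16\kappa^2r+r<1/(2\kappa)$. The map $v\mapsto x+v-S_s(v)$ is a contraction of the ball into itself. Its unique fixed point is the unique preimage.
\end{proof}

\begin{lem}\label{lem:margin}
Assume (A1--2) in the uniform case. For $z\in\Omega$ and $\tau>0$, let $\mathfrak m(z,\tau)$ be the probability under $\nu(dw)\bar\rho(v)dv$ that $|F(v)-z|<r$ and $\big||x_\infty|_\infty-1\big|\le\tau$. There is a $C$, depending only on $\alpha$ and $\kappa$, such that:
\begin{itemize}
\item[(i)] under (A3), $\mathfrak m(z,\tau)\le C\tau$ for every $z\in\Omega$;
\item[(ii)] if $\Omega=\bbR^M$, then $\int\mathfrak m(z,\tau)\,dz\le C\tau$.
\end{itemize}
\end{lem}

\begin{proof}
By a union bound, it suffices to fix $w$, a coordinate $i$ and a sign, and to consider the event $|(x_\infty)_i\mp1|\le\tau$.

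(i) We may assume $\tau\le1/\kappa$. Let $\mathcal S$ be the set of $v\in Q_{1/(2\kappa)}$ with $|F(v)-z|<r$ at which this event occurs. For $v'\in\mathcal S$, let $\theta$ be the vector given by (A3) at $x_\infty(v')$. On the convex set $\mathcal V=\{v\in Q_{1/(2\kappa)}:|v-v'|\le r/\kappa\}$ we have $(v,z)\in\mathcal T$. Differentiating $\cG(x_\infty)=z$ with $z$ fixed gives
$$
Dx_\infty=\{I-B(HB)^{-1}H\}\{I+R(t_\infty)\}\ ,\qquad H=D\cG(x_\infty(v))\ .
$$
Since $D\cG(x_\infty(v'))\theta=0$, we have $|H\theta|\le\kappa|x_\infty(v)-x_\infty(v')|\le33\kappa^2r$. Hence
$$
|Dx_\infty\theta-\theta|\le64\kappa^3r+4\kappa(33\kappa^2r+64\kappa^4r)\le1/(2\kappa)\ .
$$
So $(x_\infty)_i$ increases at rate at least $1/(2\kappa)$ in the direction $\theta$ throughout $\mathcal V$. Each line in that direction meets $\mathcal S\cap\mathcal V$ in length at most $4\kappa\tau$, and $\mathcal S\cap\mathcal V$ has volume at most $C\tau$. A maximal $r/\kappa$-separated subset of $\mathcal S$ has at most $C$ points, and the corresponding sets $\mathcal V$ cover $\mathcal S$. Since $\bar\rho\le1$, part (i) follows.

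(ii) Here $U=Q_{1/(2\kappa)}$. Substitute $s=F(v)-z$ for $z$, so that $x_\infty=S_s(v)$. By Lemma \ref{lem:transport}(iii), $\partial(S_s)_i/\partial v_i\ge\frac12$. For fixed $s$ and fixed other coordinates, the event therefore confines $v_i$ to an interval of length at most $4\tau$. Integrating over the other coordinates and over $|s|<r$ proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{agt} K.~X. Au, M.~M. Graham, A.~H. Thiery, Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime, J. R. Stat. Soc. B 85 (2023).

\bibitem{rto} J.~M. Bardsley, A. Solonen, H. Haario, M. Laine, Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems, SIAM J. Sci. Comput. 36 (2014).

\bibitem{bbt} C. Bayer, C. Ben Hammouda, R. Tempone, Multilevel Monte Carlo with numerical smoothing for robust and efficient computation of probabilities and densities, arXiv:2003.05708.

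\bibitem{beh} J. Beh, P. Del Moral, A. Jasra, Sequential entropic optimal transport for Bayesian inverse problems via multilevel Monte Carlo, arXiv:2610.29546.

\bibitem{dili} A. Beskos, A. Jasra, K. Law, Y. Marzouk, Y. Zhou, Multilevel sequential Monte Carlo with dimension-independent likelihood-informed proposals, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

\bibitem{bjltz} A. Beskos, A. Jasra, K. Law, R. Tempone, Y. Zhou, Multilevel sequential Monte Carlo samplers, Stochastic Process. Appl. 127 (2017); arXiv:1503.07259.

\bibitem{bonito} A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, SIAM J. Math. Anal. 49 (2017).

\bibitem{ciarlet} P.~G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, 1978.

\bibitem{ddj} P. Del Moral, A. Doucet, A. Jasra, Sequential Monte Carlo samplers, J. R. Stat. Soc. B 68 (2006).

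\bibitem{djl} P. Del Moral, A. Jasra, K. Law, Multilevel sequential Monte Carlo: mean square error bounds under verifiable conditions, Stoch. Anal. Appl. 35 (2017).

\bibitem{dkst} T.~J. Dodwell, C. Ketelsen, R. Scheichl, A.~L. Teckentrup, A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow, SIAM/ASA J. Uncertain. Quantif. 3 (2015).

\bibitem{ehm} D. Elfverson, F. Hellman, A. M{\aa}lqvist, A multilevel Monte Carlo method for computing failure probabilities, SIAM/ASA J. Uncertain. Quantif. 4 (2016).

\bibitem{gks} A.~D. Gilbert, F.~Y. Kuo, A. Srikumar, Density estimation for elliptic PDE with random input by preintegration and quasi-Monte Carlo methods, arXiv:2402.11807.

\bibitem{giles} M.~B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008).

\bibitem{grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

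\bibitem{hst} A.-L. Haji-Ali, J. Spence, A. Teckentrup, Adaptive multilevel Monte Carlo for probabilities, arXiv:2107.09148.

\bibitem{heinrich} S. Heinrich, Monte Carlo complexity of global solution of integral equations, J. Complexity 14 (1998).

\bibitem{hss} V.~H. Hoang, C. Schwab, A.~M. Stuart, Complexity analysis of accelerated MCMC methods for Bayesian inversion, Inverse Problems 29 (2013).

\bibitem{ks} J. Kaipio, E. Somersalo, Statistical inverse problems: discretization, model reduction and inverse crimes, J. Comput. Appl. Math. 198 (2007).

\bibitem{latz} J. Latz, I. Papaioannou, E. Ullmann, Multilevel Sequential$^2$ Monte Carlo for Bayesian inverse problems, J. Comput. Phys. 368 (2018).

\bibitem{mismc} K. Law, N. Walton, S. Yang, A. Jasra, Multi-index sequential Monte Carlo ratio estimators for Bayesian inverse problems, arXiv:2203.05351.

\bibitem{madrigal} J.~P. Madrigal-Cianci, Estimator-aware residual transport couplings for multilevel MCMC, arXiv:2612.40816.

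\bibitem{mcleish} D. McLeish, A general method for debiasing a Monte Carlo estimator, Monte Carlo Methods Appl. 17 (2011).

\bibitem{implicit} M. Morzfeld, X. Tu, J. Wilkening, A.~J. Chorin, Parameter estimation by implicit sampling, Commun. Appl. Math. Comput. Sci. 10 (2015).

\bibitem{rg} C.-H. Rhee, P.~W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015).

\bibitem{saporiti} R. Saporiti, F. Nobile, A. Jasra, Multilevel Markov chain Monte Carlo for a class of partially observed diffusions with noiseless observations, arXiv:2612.00241.

\bibitem{sst} R. Scheichl, A.~M. Stuart, A.~L. Teckentrup, Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems, SIAM/ASA J. Uncertain. Quantif. 5 (2017).

\bibitem{ssw} C. Schillings, B. Sprungk, P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, Numer. Math. 145 (2020).

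\end{thebibliography}

\end{document}
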